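\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{theorem}

\newtheorem{Lem}{Lemma}[section]
\newtheorem{Def}[Lem]{Definition}
\newtheorem{The}[Lem]{Theorem}
\newtheorem{Prop}[Lem]{Proposition}
\newtheorem{Rem}[Lem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pq}{(\mathbf{p}||\mathbf{q})}
\newcommand{\eop}{\hfill\hbox{\rule{6pt}{6pt}}}

\begin{document}

\title{The exact range of a Crooks type inequality for dual symmetric Tsallis divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} Furuichi and Mitroi asked whether Crooks' inequality between the Jensen-Shannon and Jeffreys divergences extends to their dual symmetric Tsallis versions of order $r\in[0,2]$. We answer this question for every $r$. There is a constant $r_0$, with $0.81<r_0<0.8125$, such that the proposed inequality holds for all pairs of positive finite distributions for which it is defined if and only if $r\in[0,r_0]\cup[1,2]$. For each remaining order it fails on two points, and we find the asymptotic size of the failure as $r\to1$. We also lower the constant $1/4$ in their linear bound to $(1+\sqrt2)/16$, the smallest constant valid for all $r\in[0,2]$ at once.
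\vspace{3mm}

\textbf{Keywords : } Tsallis relative entropy, Jeffreys divergence, Jensen-Shannon divergence, additive duality, Crooks' inequality and best constant
\vspace{3mm}

\textbf{2020 Mathematics Subject Classification : } 94A17 and 26D15
\vspace{3mm}

\section{Introduction}

Tsallis statistics \cite{Tsa} uses the function $\ln_r x\equiv\frac{x^{1-r}-1}{1-r}$ and its inverse $\exp_r x\equiv\{1+(1-r)x\}^{1/(1-r)}$, which is defined when $1+(1-r)x>0$. For probability distributions $\mathbf p=\{p_1,\cdots,p_n\}$ and $\mathbf q=\{q_1,\cdots,q_n\}$ with positive entries, the Tsallis relative entropy is
\[
D_r\pq\equiv-\sum_{j=1}^np_j\ln_r\frac{q_j}{p_j}.
\]
Furuichi and Mitroi \cite{FM} paired the orders $r$ and $2-r$ to define the dual symmetric Jeffreys-Tsallis and Jensen-Shannon-Tsallis divergences
\begin{align*}
J_r^{(ds)}\pq&\equiv D_r\pq+D_{2-r}(\mathbf q||\mathbf p),\\
JS_r^{(ds)}\pq&\equiv\frac12\left[D_r\left(\mathbf p||\frac{\mathbf p+\mathbf q}2\right)+D_{2-r}\left(\mathbf q||\frac{\mathbf p+\mathbf q}2\right)\right].
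\end{align*}
For $0\le r\le2$ they proved the following extension of Lin's inequality \cite{Lin}:
\begin{equation}
JS_r^{(ds)}\pq\le\frac14J_{\frac{1+r}2}^{(ds)}\pq. \label{lin}
\end{equation}
In \cite[Open problem 3.14]{FM} they asked whether, or under which conditions,
\begin{equation}
JS_r^{(ds)}\pq\le-\ln_r\frac{1+\exp_r\left(-\frac12J_r^{(ds)}\pq\right)}2. \label{conj}
\end{equation}
The limit $r\to1$ is Crooks' inequality \cite{Cro}. For $r<1$ the right side is defined only when $J_r^{(ds)}\pq<2/(1-r)$, and, as in \cite{FM}, the question concerns only such pairs. No counter-example was found there. It was observed that Jensen's inequality does not yield (\ref{conj}) for $r=1.3$, while numerical tests suggested that it might for $r<1$.

The proved inequalities of \cite{FM} were later extended to hypodivergences \cite{FMS}. Tight bounds are known for symmetric divergences \cite{Gil,Nis}, including symmetric Tsallis ones \cite{FYK}. They use invariance under the exchange of $\mathbf p$ and $\mathbf q$, which the divergences in (\ref{conj}) do not have. As far as we know, the problem has remained open.

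In this paper, we show that (\ref{conj}) is true for $1\le r\le2$ and for $0\le r\le r_0$, and false for $r_0<r<1$, where $0.81<r_0<0.8125$ (Theorem \ref{main}). We then estimate the failure and find the best constant independent of $r$ in (\ref{lin}). Every decimal number in the proofs can be checked by evaluating an elementary function at a stated point.

\section{Dual symmetric divergences as expectations}

Throughout, $0\le r\le2$ and $s\equiv|1-r|$. Formulas at $s=0$ are read as limits. Both divergences are unchanged when $(r,\mathbf p,\mathbf q)$ is replaced by $(2-r,\mathbf q,\mathbf p)$. After exchanging the distributions if $r>1$, they are therefore
\[
S\equiv JS_{1-s}^{(ds)}\pq,\qquad J\equiv J_{1-s}^{(ds)}\pq.
\]
Let $X$ take the value $\frac{q_j-p_j}{q_j+p_j}$ with probability $\frac{p_j+q_j}2$. Then $\E X=0$, and every mean zero variable with finitely many values in $(-1,1)$ arises in this way. We have $S=\E g_s(X)$ and $J=\E f_s(X)$, where
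\[
g_s(x)\equiv\frac{(1+x)^{1+s}-(1-x)^{1-s}-2x}{2s},\qquad
f_s(x)\equiv2x\,\frac{t^s-1}s,\qquad t\equiv\frac{1+x}{1-x}.
\]
Both functions vanish at $0$ together with their first derivatives. For $k>0$ we put
\[
\psi_{s,k}\equiv g_s-\frac k4f_s.
\]
Following a device used for instance in \cite{Tan}, we study the ratio $\rho_s\equiv g_s''/f_s''$. Differentiation gives
\begin{equation}
f_s''(x)=\frac{8(1+sx)t^s}{(1-x^2)^2},\qquad
\rho_s(x)=\frac{(1-x^2)N(x)}{16(1+sx)}, \label{rho}
\end{equation}
where $N(x)\equiv(1+s)(1-x)^{1+s}+(1-s)(1+x)^{1-s}$.

\begin{Lem}\label{logc}
For $0\le s<1$ the function $\rho_s$ is strictly log-concave on $(-1,1)$. On $[0,1)$ it decreases and satisfies $\rho_s(x)\le\frac1{8(1+3sx)}$.
\end{Lem}

\textit{Proof}: Put $\alpha=\frac1{1-x}$, $\beta=\frac1{1+x}$ and $w=(1+s)(1-x)^{1+s}/N(x)\in(0,1)$. Since $\frac s{1+sx}\le\beta$, we have
\[
(\log\rho_s)''\le-Q+w(1-w)\{(1+s)\alpha+(1-s)\beta\}^2,
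\]
where $Q=\{1+w(1+s)\}\alpha^2+(1-w)(1-s)\beta^2$. By the Cauchy-Schwarz inequality, the last term is at most
\[
Q\left[\frac{w(1-w)(1+s)^2}{1+w(1+s)}+w(1-s)\right].
\]
For fixed $w$ the bracket is convex in $s$. It equals $\frac{2w}{1+w}<1$ at $s=0$ and $\frac{4w(1-w)}{1+2w}<1$ at $s=1$. Hence $(\log\rho_s)''<0$. The rest follows from $\rho_s(0)=1/8$ and $(\log\rho_s)'(0)=-3s$. \eop

\begin{Lem}\label{mono}
If $k\ge1/16$ and $0\le x<1$, then $\psi_{s,k}(x)$ is nonincreasing in $s\in[0,1]$.
\end{Lem}

\textit{Proof}: Let $x>0$, $\alpha=\log(1+x)$, $\beta=-\log(1-x)\ge\alpha$ and $I(z)=\int_0^zue^{su}\,du$. Then
\[
2\,\partial_sg_s=(1+x)I(\alpha)-(1-x)I(\beta),\qquad\partial_sf_s=2xI(\alpha+\beta).
\]
Since $I(z)/z^2$ is nondecreasing, $\partial_sg_s\le\partial_sf_s/64$ follows from
\[
(1+x)\alpha^2-(1-x)\beta^2\le x(\alpha+\beta)^2/16.
\]
Both sides are odd power series without linear term. For odd $j\ge3$ their coefficients of $x^j$ are $\frac{4(H_j-1)}{j(j-1)}$ and $\frac{O_j}{2(j-1)}$, where
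\[
H_j=1+\frac12+\cdots+\frac1{j-2},\qquad O_j=1+\frac13+\cdots+\frac1{j-2}.
\]
So it suffices that $8(H_j-1)\le jO_j$. This holds for $j=3$, and with equality for $j=5$. From $j\ge5$ to $j+2$, the left side grows by at most $18/5$ and the right side by more than $11/3$. \eop

\medskip
We shall often use the constants
\[
a_s\equiv\frac{1-2^{-s}}s,\qquad c_s\equiv\frac{\sinh(s\log2)}s,\qquad d_s\equiv c_s-a_s=\frac{\cosh(s\log2)-1}s.
\]
Here $a_s$ decreases and $d_s$ increases with $s$. For $0<s<1$ the function $h_s(x)\equiv c_s+d_sx-g_s(x)$ is strictly concave on $[-1,1]$ and vanishes at $\pm1$.

\begin{Def}
For $0<s<1$ and $y\ge0$, let $\Phi_s(y)$ be the supremum of $\E g_s(X)$ over all mean zero laws on $[-1,1]$ with $\E f_s(X)\le y$, where $f_s(1)=\infty$.
\end{Def}

Harremo\"es and Vajda \cite{HV} showed that four points suffice to compare any two $f$-divergences. For our upper bound two points suffice.

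\begin{Prop}\label{binary}
Let $0<s<1$. The function $\Phi_s$ is concave and strictly increasing. For each $y>0$ there is a pair of positive distributions on two points with $J=y$ and $S=\Phi_s(y)$. Moreover, $s\mapsto\Phi_s(2/s)$ is upper semicontinuous.
\end{Prop}

\textit{Proof}: The mean zero laws on $[-1,1]$ form a weakly compact convex set. The function $g_s(x)$ is jointly continuous, and $f_s(x)\ge0$ is jointly lower semicontinuous. This gives attainment, concavity and upper semicontinuity.

Since $h_s>0$ on $(-1,1)$ and $f_s(1)=\infty$, we have $\Phi_s(y)<c_s$. Laws concentrated near $\pm1$ show that $\Phi_s(y)\to c_s$ as $y\to\infty$. Hence $\Phi_s$ is strictly increasing and has at $y>0$ a supporting line of some slope $k/4>0$. A maximizer thus has $\E f_s(X)=y$, and it maximizes $\E\psi_{s,k}(X)$ over all mean zero laws.

This last maximum is the value at $0$ of the concave envelope of $\psi_{s,k}$. If $\ell$ supports the envelope at $0$, the maximizer is carried by the set $\{\ell=\psi_{s,k}\}$. That set avoids $\pm1$, because $\psi_{s,k}(1)=-\infty$ and $\psi_{s,k}'(-1+)=+\infty$. If it had three points, Rolle's theorem would give four zeros of $\psi_{s,k}''=(\rho_s-k/4)f_s''$, contrary to Lemma \ref{logc}. \eop

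\section{Crooks type bounds}

\subsection{The bounding functions}

The inequality (\ref{conj}) reads $S\le B_r(J)$, where
\[
B_r(y)\equiv-\ln_r\frac{1+\exp_r(-y/2)}2.
\]
For $r<1$ it is convenient to continue $B_r$ by its limit value $a_s$ on $[2/s,\infty)$. In particular, $B_0(y)=\min\{y/4,1/2\}$ and $B_2(y)=y/(4+y)$.

With $\eta=\exp_r(-y/2)$ we have $4B_r'(y)=\{2\eta/(1+\eta)\}^r$. So $B_r$ is concave and nondecreasing, with slopes at most $1/4$. Therefore
\begin{equation}
B_r(y)=\inf_{0<k\le1}\left\{\nu_r(k)+\frac{ky}4\right\}, \label{leg}
\end{equation}
and the infimum is attained at $k=4B_r'(y)$ when this number is positive. Here
\[
\nu_r(k)\equiv\max_{y\ge0}\left\{B_r(y)-\frac{ky}4\right\}=\frac{(2-k^{1/r})^r-2+k}{2(r-1)}.
\]
The cases we need explicitly are
\begin{align*}
\nu_0(k)&=\tfrac12(1-k),&\nu_{1/2}(k)&=2-k-\sqrt{2-k^2},\\
\nu_1(k)&=\tfrac12\{(2-k)\log(2-k)+k\log k\},&\nu_2(k)&=(1-\sqrt k)^2.
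\end{align*}

\begin{Lem}\label{uni}
For $0\le r_1\le r\le r_2\le2$ we have $\nu_r\ge\min\{\nu_{r_1},\nu_{r_2}\}$ and $B_r\ge\min\{B_{r_1},B_{r_2}\}$.
\end{Lem}

\textit{Proof}: Fix $0<k<1$. Put $\theta=k^{1/r}$, which increases with $r$, and
\[
P(r)=(2-\theta)^r,\qquad L=-\log\theta,\qquad H=(2-\theta)\log(2-\theta)+\theta\log\theta.
\]
Then
\[
P''(r)=\frac{PH^2}{(2-\theta)^2}\left(1-\frac{\chi(\theta)}{|\log k|}\right),\qquad\chi(\theta)\equiv\frac{2\theta L^3}{H^2}.
\]
The function $M=\log\frac{2-\theta}\theta=-dH/d\theta$ is convex on $(0,1]$ and vanishes at $1$, so $H\le(1-\theta)M/2$. Hence
\[
\theta\frac{d\log\chi}{d\theta}=1-\frac3L+\frac{2\theta M}H\ge\frac{1+3\theta}{1-\theta}-\frac3L>0.
\]
The last step holds because $L-\frac{3(1-\theta)}{1+3\theta}$ vanishes at $1$ and has derivative $-\frac{(1-3\theta)^2}{\theta(1+3\theta)^2}$. Thus there is $r_*\in[0,2]$ with $P''>0$ on $(0,r_*)$ and $P''<0$ on $(r_*,2)$. Now
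\[
2(r-1)^2\,\partial_r\nu_r(k)=\int_1^r(u-1)P''(u)\,du.
\]
If $r_*\ge1$, the integral is nonnegative up to $r_*$ and then decreases. If $r_*\le1$, it decreases up to $r_*$ and is then nonpositive. In both cases it changes sign at most once, from plus to minus. This proves the first claim, and (\ref{leg}) gives the second. \eop

\begin{Lem}\label{nu}
Let $0\le s\le1$ and $0<k\le1$.
\begin{itemize}
\item[(i)] If $k\le1/16$, then $\nu_{1-s}(k)\le\nu_1(k)\le\nu_{1+s}(k)$.
\item[(ii)] If $s\le1/2$ and $k\ge1/5$, then $\nu_{1-s}(k)\le\nu_{1/2}(k)\le(1-k)^2$.
\item[(iii)] If $s\ge1/2$, then $\nu_{1-s}(k)\le(2-\sqrt2)(1-k)$.
\end{itemize}
\end{Lem}

\textit{Proof}: (i) On $(0,1/16]$ we have $(\nu_2-\nu_1)'\le1-k^{-1/2}+\frac12\log\frac2k<0$. Also $\nu_2(1/16)=0.5625$ and $\nu_1(1/16)<0.5541$. So $\nu_1<\nu_2$ on this interval. We apply Lemma \ref{uni} to the triples $(1-s,1,2)$ and $(1,1+s,2)$.

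(ii) The inequality $\nu_0>\nu_{1/2}$ is equivalent to $(5k-1)(1-k)>0$. We apply Lemma \ref{uni} to $(0,1/2,1-s)$ and use continuity at $k=1/5$ and $k=1$. Finally $\nu_{1/2}(k)=2(1-k)^2/(2-k+\sqrt{2-k^2})$.

(iii) This follows from $B_{1-s}(y)\le\min\{y/4,a_s\}$ and $a_s\le a_{1/2}=2-\sqrt2$. \eop

\subsection{Affine majorants}

\begin{Lem}\label{aff}
Let $0\le s\le1$ and $0<k\le1$. Then
\begin{equation}
S\le\frac k4J+\frac{\nu_{1-s}(k)+\nu_{1+s}(k)}2. \label{jen}
\end{equation}
If $\mu\ge\nu_{1-s}(k)$ and $T$ is an affine function with $T\ge\psi_{s,k}$ on $[0,1)$, then
\begin{equation}
S\le\frac k4J+\max\left\{T(0),\frac{T(1)+\mu}2\right\}. \label{cert}
\end{equation}
\end{Lem}

\textit{Proof}: We have $g_s(-x)=g_{-s}(x)$ and $f_s(-x)=f_{-s}(x)$. For $\sigma=\pm s$ and $0<x<1$,
\begin{align*}
g_\sigma(x)&=x\,\frac{(1+x)^\sigma-1}\sigma+\frac{1-x}2\cdot\frac{(1+x)^\sigma-(1-x)^{-\sigma}}\sigma\\
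&\le x\,\frac{(1+x)^\sigma-1}\sigma=xB_{1+\sigma}\left(\frac{f_\sigma(x)}x\right).
\end{align*}
Hence $\psi_{s,k}(\pm x)\le x\,\nu_{1\pm s}(k)$. The positive and negative parts of $X$ have means at most $1/2$, which gives (\ref{jen}).

Let $b$ be the maximum in (\ref{cert}) and $\ell(x)=b+(b-\mu)x$. Then $\ell(-1)=\mu$, $\ell(0)\ge T(0)\ge0$ and $\ell(1)\ge T(1)$. So $\ell\ge\psi_{s,k}$ on $(-1,1)$, and $\E\ell(X)=b$. \eop

\begin{Lem}\label{head}
If $0\le s\le1$ and $J\le1$, then $S\le J/(4+J)$.
\end{Lem}

\textit{Proof}: We may assume $J>0$. Put $z=J/(4+J)\le1/5$ and $k=(1-z)^2\ge0.64$, so that $kJ/4+z^2=z$. By (\ref{cert}) it suffices to find $\mu\ge\nu_{1-s}(k)$ with
\begin{equation}
\psi_{s,k}(x)\le z^2-(\mu-z^2)x\qquad(0\le x<1). \label{goal}
\end{equation}
For $x\ge0$, (\ref{rho}) gives $f_s''\ge8(1+3sx)$. By Lemma \ref{logc}, and by continuity at $s=1$, we get $\psi_{s,k}''\le1-2k-6ksx$. Thus
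\[
\psi_{s,k}(x)\le-(k-\tfrac12)x^2-ksx^3.
\]
For $s\le1/2$, Lemma \ref{nu} allows $\mu=4z^2$. Then (\ref{goal}) holds because $z^2-3z^2x+0.14x^2$ has negative discriminant.

For $s\ge1/2$ we take $\mu=0.6(1-k)$ and write $x=zw$. It suffices that
\[
1-1.2w+0.5w^2+z(1.6w-2w^2+0.32w^3)\ge0\qquad(w\ge0).
\]
The left side is affine in $z$ and positive at $z=0$. At $z=1/5$ it equals $1-0.88w+0.1w^2+0.064w^3$. Since $w^3\ge6.75(w-1)$, this is at least $0.568-0.448w+0.1w^2>0$. \eop

\begin{Lem}\label{table}
For each row of the following table and every $s\in[s_1,s_2]$, we have $S\le b+kJ/4$.
\[
\begin{array}{c|c|c|c||c|c|r|c}
\mathrm{row}&[s_1,s_2]&k&b&x_0&T(0)&T(1)\ \ &\mu\\ \hline
1&[0,1/2]&1/2&0.060&0.6&0.0582&-0.0640&0.1772\\
2&[0,1/2]&1/3&0.183&0.8&0.0818&0.0735&0.2923\\
3&[0,1/2]&1/5&0.318&0.925&0.2177&0.2344&0.4000\\
4&[1/2,1]&1/2&0.073&0.4&0.0593&-0.1478&0.2929\\
5&[1/2,1]&1/5&0.254&0.72&0.1635&0.0389&0.4687\\
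6&[0,1]&1/16&0.530&0.985&0.2796&0.5020&0.5541\\
7&[1/4,1]&1/16&0.490&0.96&0.3435&0.4251&0.5541
\end{array}
\]
\end{Lem}

\textit{Proof}: Let $T$ be the tangent to $\psi_{s_1,k}$ at $x_0$. Let $\mu$ be the bound from Lemma \ref{nu}, namely $\nu_{1/2}(k)$ in rows 1--3, $(2-\sqrt2)(1-k)$ in rows 4--5 and $\nu_1(k)$ in rows 6--7. The last three columns give these values rounded upwards, and in each row $T(0)>0$.

By Lemma \ref{logc}, $\psi_{s_1,k}$ is convex on some interval $[0,\xi]$ and concave on $[\xi,1)$, where $\xi=0$ is allowed. As $T(0)>0=\psi_{s_1,k}(0)$, the point $x_0$ lies in the concave part. So $T\ge\psi_{s_1,k}$ on $[\xi,1)$. The same holds on $[0,\xi]$, since it holds at both endpoints. Lemma \ref{mono} gives $T\ge\psi_{s,k}$ on $[0,1)$, and we apply (\ref{cert}). \eop

\medskip
These lemmas settle all orders outside $(3/4,1)$.

\begin{The}\label{easy}
The inequality (\ref{conj}) holds, whenever it is defined, for $0\le r\le3/4$ and for $1\le r\le2$. For $3/4<r<1$ it holds if $J\le6$.
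\end{The}

\textit{Proof}: Lemma \ref{uni} gives $B_r\ge\min\{B_0,B_2\}=B_2$ on $[0,4]$. So Lemma \ref{head} settles the case $J\le1$. Evaluation at the ends of each range of $r$ also gives
\[
\begin{array}{ll}
B_r(2)>0.353,\quad B_r(4)>0.529&(1/2\le r\le3/2),\\
B_r(6)>0.618&(2/3\le r\le3/2),\\
B_r(6)>0.626&(1\le r\le3/2),\\
B_r(8)\ge2/3&(3/2\le r\le2).
\end{array}
\]
Since $B_r$ is concave, a line of Lemma \ref{table} lies below $B_r$ on an interval as soon as it does at the endpoints. We check the endpoints in the following cases.
\begin{itemize}
\item If $r\le1/2$, then $J<4$. Rows 4 and 5 cover $[1,2.4]$ and $[2.4,4]$.
\item If $r\ge3/2$, rows 4 and 5 cover $[1,2.4]$ and $[2.4,8]$.
\item If $1/2\le r\le3/2$, rows 1 and 2 cover $[1,2]$ and $[2,4]$. If moreover $r\ge2/3$, row 3 covers $[4,6]$.
\item If $1/2\le r\le2/3$, row 3 covers $[4,2/s]$. Indeed, the condition at $2/s$ is $0.318s+0.1\le1-2^{-s}$. It holds at $s=1/3$ and $s=1/2$, hence in between by concavity.
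\item If $2/3\le r\le3/4$ and $J>6$, then $J<8$. Row 7 gives $S\le0.615<B_r(6)\le B_r(J)$.
\end{itemize}
There remains the case $r\ge1$ and $J>y_0$, where $y_0=6$ for $r\le3/2$ and $y_0=8$ otherwise. Put $k=4B_r'(J)>0$. If $k\le1/16$, then (\ref{jen}) and Lemma \ref{nu}(i) give
\[
S\le kJ/4+\nu_r(k)=B_r(J).
\]
If $k>1/16$, then $B_r(y)-y/64$ increases on $[y_0,J]$ and exceeds $0.53$ at $y_0$. In this case row 6 applies. \eop

\section{The critical order}

We turn to $r=1-s\in(3/4,1)$. At the end of its domain, the right side of (\ref{conj}) tends to $a_s$. We compare this value with $\Phi_s(2/s)$ by means of
\[
\omega(s)\equiv\frac{c_s-\Phi_s(2/s)}{d_s}.
\]
Thus $\omega(s)<1$ exactly when $\Phi_s(2/s)>a_s$. By Proposition \ref{binary}, $\omega$ is lower semicontinuous.

We describe a pair of distinct distributions on two points by $\tau_1=p_1/q_1<1$ and $\tau_2=q_2/p_2<1$. Then
\[
q_1=\frac{1-\tau_2}{1-\tau_1\tau_2},\qquad p_2=\frac{1-\tau_1}{1-\tau_1\tau_2},\qquad v\equiv q_1-p_1=\frac{(1-\tau_1)(1-\tau_2)}{1-\tau_1\tau_2}.
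\]
With $\Lambda=\log(1+1/\tau)$, put
\[
U(\sigma,\tau)\equiv2^\sigma\int_0^\tau(1+u)^{-1-\sigma}du,\qquad V(\sigma,\tau)\equiv2^{-\sigma}\tau\int_0^\Lambda e^{\sigma u}du,\qquad W\equiv\frac{U+V}2.
\]
If $x_1>0>x_2$ are the values of $X$, substitution shows that
\[
\frac{h_s(x_1)}{1+x_1}=W(s,\tau_1),\qquad\frac{h_s(x_2)}{1-x_2}=W(-s,\tau_2).
\]
Writing $R\equiv c_s-S=\E h_s(X)$, we obtain
\begin{equation}
sJ=v(\tau_1^{-s}-\tau_2^s),\qquad R=q_1W(s,\tau_1)+p_2W(-s,\tau_2). \label{two}
\end{equation}
These formulas hold for $0<s<1$. They extend to $\tau_2=0$, that is to $x_2=-1$, with $W(-s,0)=0$.

\begin{Lem}\label{flow}
If $0<s'<s\le1/4$ and $\omega(s)\le1$, then $\omega(s')<\omega(s)$.
\end{Lem}

\textit{Proof}: It is enough to prove this for $s'$ sufficiently near $s$. Indeed, $\omega$ attains its minimum on any interval $[s',s]$, and the local statement excludes every minimum point other than $s'$.

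Take the pair of Proposition \ref{binary} with $y=2/s$. It has $sJ=2$ and $R\le d_s\le d_{1/4}<0.061$. We first show that $\tau_1,\tau_2<1/28$. The concavity of $h_s$ implies that $W(\pm s,\tau)$ increases with $\tau$. It also implies $R\ge W(s,\tau_1)$ and $R\ge W(-s,\tau_2)$, because $\E h_s(X)$ decreases when one value of $X$ is moved outwards to $-1$ or $1$, the mean being kept at zero. For $|\sigma|\le1/4$ and $\tau=1/28$, using Jensen's inequality for $V$,
\[
2W(\sigma,\tau)\ge2^{-1/4}\log(1+\tau)+\tau\Lambda\exp\left\{-\frac14\left(\frac\Lambda2-\log2\right)\right\}>0.123.
\]
This proves the bound on $\tau_1$ and $\tau_2$.

We now vary $s,\tau_1,\tau_2$ together in (\ref{two}), along the vector field
\[
\mathcal D\equiv s\,\partial_s+2\tau_1\partial_{\tau_1}+3\tau_2\partial_{\tau_2}.
\]
As $\tau_i/(1-\tau_i)<1/27$, we have
\[
\mathcal D\log v\ge-\frac5{27},\qquad\mathcal D\log q_1\ge-\frac19,\qquad\mathcal D\log p_2\ge-\frac19.
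\]
Put $A=\tau_1^{-s}$ and $C=\tau_2^s$. From $sJ=2$ we get $A\ge2$. Since $\log\tau_2<-3$,
\[
\mathcal D(A-C)=A(\log A-2s)-sC(3+\log\tau_2)\ge(A-C)\left(\log2-\tfrac12\right).
\]
Consequently
\begin{equation}
\mathcal D\log(sJ)\ge\log2-\frac12-\frac5{27}>0. \label{DJ}
\end{equation}

Next we treat the four terms of $R$. For the two terms $U$,
\[
\mathcal D\log U\ge-s\log2+2(29/28)^{-5/4}>1.7.
\]
For $V(s,\tau_1)$ we have $e^{s\Lambda}\ge A\ge2$, so
\[
\mathcal D\log V\ge s\left(\frac\Lambda2-\log2\right)+2\left(1-\frac s{1-e^{-s\Lambda}}\right)\ge\frac{\log2}4+1.
\]
For $V(-s,\tau_2)$ we have $\Lambda>3$, so
\[
\mathcal D\log V\ge-1+\frac{s\Lambda}{e^{s\Lambda}-1}+3\left(1-\frac s{e^{s\Lambda}-1}\right)\ge2.
\]
Thus $\mathcal D\log R\ge1+\frac14\log2-\frac19>1.06$. On the other hand, with $z=s\log2$,
\[
\mathcal D\log d_s=z\coth\frac z2-1\le1+\frac{z^2}6<1.01.
\]
By this and (\ref{DJ}), a small step in the direction $-\mathcal D$ lowers each of $s$, $sJ$ and $R/d_s$. The new pair shows that $\omega(s')<\omega(s)$. \eop

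\medskip
The next lemma shows that the end of the domain decides the whole inequality.

\begin{Lem}\label{end}
If $1/6\le s\le1/4$ and $\omega(s)\ge1$, then (\ref{conj}) holds for $r=1-s$ whenever it is defined.
\end{Lem}

\textit{Proof}: By (\ref{two}), the law with $\tau_1=4^{-1/s}$ and $\tau_2=0$ has $J\le4/s$ and $R\le4^{-1/s}(1+\frac3{2s})$. As $d_s>0.24s$,
\[
\Phi_s(4/s)-a_s\ge0.24s-4^{-1/s}\left(1+\frac3{2s}\right)>\frac1{32}.
\]
For the last step, the middle expression is concave on $[1/6,1/4]$ and exceeds $0.032$ at both ends.

By Theorem \ref{easy} we may write $J=2(1-w)/s$ with $0<w<1-3s$. The concavity of $\Phi_s$ and the assumption $\Phi_s(2/s)\le a_s$ give
\[
S\le\Phi_s(J)\le(1+w)\Phi_s(2/s)-w\,\Phi_s(4/s)\le a_s-\frac w{32}.
\]
Since $\exp_r(-J/2)=w^{1/s}$, we have $B_r(J)=a_s-U(-s,w^{1/s})\ge a_s-w^{1/s}$. Finally,
\[
w^{1/s-1}\le(1-3s)^{1/s-1}\le\frac1{32}.
\]
Indeed, the middle term equals $1/32$ at $s=1/6$, and it decreases because its logarithm is a power series in $s$ with negative coefficients. \eop

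\begin{Lem}\label{num}
We have $\omega(3/16)<1<\omega(0.19)$.
\end{Lem}

\textit{Proof}: For $s=3/16$ take $\mathbf p=\{0.011,0.989\}$ and $\mathbf q=\{0.9983,0.0017\}$. Then $sJ=1.9997\ldots<2$ and $S=0.65018\ldots$, while $a_s=0.64999\ldots$.

For $s=0.19$ take $k=1/20$. Let $T_+$ and $T_-$ be the tangents to $\psi_{s,k}$ at $0.977$ and $-0.996$. Then
\begin{align*}
T_+(0)&=0.497\ldots,&T_+(1)&=0.4845\ldots,\\
T_-(0)&=0.259\ldots,&T_-(-1)&=0.5499\ldots.
\end{align*}
Since $\rho_s(0)>k/4$, Lemma \ref{logc} shows that on either side of $0$ the function $\psi_{s,k}$ is first convex and then concave. As in Lemma \ref{table}, $T_+$ majorizes it on $[0,1)$ and $T_-$ on $(-1,0]$. Hence $\psi_{s,k}(x)\le0.5173-0.0327x$ on $(-1,1)$, and
\[
\Phi_s(2/s)\le0.5173+\frac1{40s}<0.6489<0.6494<a_s.
\]
\eop

\medskip
We can now answer the question of Furuichi and Mitroi.

\begin{The}\label{main}
The equation $\Phi_s(2/s)=a_s$ has exactly one solution $s_0$ in $(0,1/4]$, and $r_0\equiv1-s_0$ satisfies $0.81<r_0<0.8125$.
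\begin{itemize}
\item[(i)] If $0\le r\le r_0$ or $1\le r\le2$, then (\ref{conj}) holds for all pairs for which it is defined.
\item[(ii)] If $r_0<r<1$, then there are positive distributions on two points for which (\ref{conj}) is defined and false.
\end{itemize}
\end{The}

\textit{Proof}: Suppose that $\omega(s)<1$. By continuity, $\Phi_s(y)>a_s$ for some $y<2/s$. Proposition \ref{binary} then gives a pair on two points with $J<2/s$ and $S>a_s>B_{1-s}(J)$. So (\ref{conj}) fails for $r=1-s$. These strict inequalities persist for nearby $s$, so the set $\{\omega<1\}$ is open.

By lower semicontinuity and Lemma \ref{num}, there is a largest $s_0\le1/4$ with $\omega(s_0)\le1$. Lemma \ref{flow} gives $\omega<1$ on $(0,s_0)$, and by definition $\omega>1$ on $(s_0,1/4]$. Lemma \ref{num} forces $s_0<0.19$. Openness then gives $\omega(s_0)=1$, and hence $s_0>3/16$. This proves the first assertion and (ii). Part (i) follows from Lemma \ref{end} for $3/4\le r\le r_0$, and from Theorem \ref{easy} for the other orders. \eop

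\begin{Rem}
A counter-example that is quick to check is $r=0.9$, $\mathbf p=\{0.001,0.999\}$ and $\mathbf q=\{0.999,0.001\}$. Here $J\simeq14.91<20$ and $S\simeq0.6854$, while $B_r(J)\simeq0.6697$. The auxiliary inequality \cite[(24)]{FM} implies (\ref{conj}), so it is also false for $r_0<r<1$.
\end{Rem}

\section{Best constants in related inequalities}

We first measure the additive correction that (\ref{conj}) needs.

\begin{Prop}
Let $0<r<1$, and let $\varepsilon(r)$ be the supremum of $S-B_r(J)$ over all pairs with $J<2/s$. Then
\[
d_s-\frac{2^{1-1/s}}s\le\varepsilon(r)\le d_s.
\]
In particular, $\varepsilon(r)\sim\frac12(\log2)^2(1-r)$ as $r\to1$ from below.
\end{Prop}

\textit{Proof}: Put $\eta_\pm=\exp_{1\pm s}(-y/2)$, with $\eta_-=0$ for $y\ge2/s$. Then $B_{1\pm s}(y)=c_s\pm d_s-U(\pm s,\eta_\pm)$. We have $\eta_-\le e^{-y/2}\le\eta_+\le1$, and $U(-s,\tau)\le U(s,\tau)$ for $\tau\le1$. So $B_{1+s}\le B_{1-s}+2d_s$, whence $\nu_{1+s}\le\nu_{1-s}+2d_s$. Now (\ref{jen}) and (\ref{leg}) give the upper bound.

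By (\ref{two}), the law with $\tau_1=2^{-1/s}$ and $\tau_2=0$ has $J<2/s$ and $R\le2\tau_1/s$. By Proposition \ref{binary}, a positive pair with the same $J$ has $S\ge c_s-2\tau_1/s$. Since $B_r\le a_s$, the lower bound follows. \eop

\medskip
For $r=1$ it is known that $1/4$ in (\ref{lin}) can be replaced by $1/8$ (see \cite{Tan}). Over the whole range of orders the best constant is larger.

\begin{The}
For $0\le r\le2$ we have
\[
JS_r^{(ds)}\pq\le\frac{1+\sqrt2}{16}\,J_{\frac{1+r}2}^{(ds)}\pq.
\]
For $r=0$ and $r=2$ the constant cannot be lowered.
\end{The}

\textit{Proof}: Put $K=(1+\sqrt2)/2$. We show that $g_s\le\frac K8f_{s/2}$ on $(-1,1)$. For $x\ge0$ we have $N(x)\le2(1-sx)$ and $(1-x^2)t^{s/2}\le(1+x)^s\le1+sx$. By (\ref{rho}),
\[
\frac{g_s''}{f_{s/2}''}=\frac{(1-x^2)N(x)t^{s/2}}{16(1+sx/2)}\le\frac18,
\]
and we integrate twice.

Now let $x=-y<0$. We have $g_s''(0)=1$, $g_s'''(0)=0$ and $g_s^{(6)}\ge0$. By Taylor's formula with integral remainder, $\{g_s(-y)-y^2/2\}/y^4$ is convex in $y$. Its values at $0$ and $1$ are $(1-s^2)/12$ and $a_s-1/2$. Both are at most $(1-s)/5$, the second because $a_s$ is convex in $s$. Thus
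\[
\frac{g_s(-y)}{y^2}\le\frac12+\frac{1-s}5y^2.
\]
With $y=\tanh u$, the quantity $4y^2/f_{s/2}(-y)=\frac{sy}2(1+\coth\frac{su}2)$ is convex in $s$. It equals $y/u\le1-y^2/3$ at $s=0$, and $\frac12(1+y+\sqrt{1-y^2})\le K$ at $s=1$. Therefore
\begin{align*}
\frac{4g_s(-y)}{f_{s/2}(-y)}&\le\left(\frac12+\frac{1-s}5y^2\right)\left\{K-(1-s)\left(K-1+\frac{y^2}3\right)\right\}\\
&\le\frac K2+(1-s)\left\{\left(\frac K5-\frac16\right)y^2-\frac{K-1}2\right\}\le\frac K2.
\end{align*}

For $s=1$ equality holds at $y=1/\sqrt2$. Let $X$ take the value $-1/\sqrt2$ with probability $\delta$, and one other value chosen so that $\E X=0$. The other value contributes $O(\delta^2)$ to both divergences. So their ratio tends to $K/8$ as $\delta\to0$. \eop

\section{Concluding remarks}

By additive duality, Theorem \ref{main}(i) provides a form of Crooks' inequality for every order and without any restriction on the pair. For $0\le r\le2$ and $\bar r=\max\{r,2-r\}$,
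\[
JS_r^{(ds)}\pq\le-\ln_{\bar r}\frac{1+\exp_{\bar r}\left(-\frac12J_r^{(ds)}\pq\right)}2.
\]
In (\ref{conj}) itself, the restriction to the domain of $\exp_r$ matters. If one sets $\exp_r=0$ outside that domain, the inequality fails for every $0<r<1$, because $S$ can approach $c_s>a_s$. We do not know a closed form for $r_0$.

\begin{thebibliography}{99}
\bibitem{Cro} G. E. Crooks, Inequalities between the Jenson-Shannon and Jeffreys divergences, Tech. Note 004, 2008.
\bibitem{FM} S. Furuichi and F.-C. Mitroi, Mathematical inequalities for some divergences, Physica A, Vol.391 (2012), pp.388-400; arXiv:1104.5603 (whose numbering we use).
\bibitem{FMS} S. Furuichi, F.-C. Mitroi-Symeonidis and E. Symeonidis, On some properties of Tsallis hypoentropies and hypodivergences, arXiv:1410.4903.
\bibitem{FYK} S. Furuichi, K. Yanagi and K. Kuriyama, Note on bounds for symmetric divergence measures, arXiv:1903.08311.
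\bibitem{Gil} G. L. Gilardoni, On the minimum $f$-divergence for given total variation, C. R. Acad. Sci. Paris, Ser. I, Vol.343 (2006), pp.763-766.
\bibitem{HV} P. Harremo\"es and I. Vajda, On pairs of $f$-divergences and their joint range, arXiv:1007.0097.
\bibitem{Lin} J. Lin, Divergence measures based on the Shannon entropy, IEEE Trans. Information Theory, Vol.37 (1991), pp.145-151.
\bibitem{Nis} T. Nishiyama, On relations between tight bounds for symmetric $f$-divergences and binary divergences, arXiv:2210.09571.
\bibitem{Tan} I. J. Taneja, Inequalities among symmetric divergence measures and their refinement, arXiv:math/0501303.
\bibitem{Tsa} C. Tsallis, Possible generalization of Boltzmann-Gibbs statistics, J. Stat. Phys., Vol.52 (1988), pp.479-487.
\end{thebibliography}

\end{document}
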